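# Robust Sparsification by Accumulating Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

In, Li, Woodruff and Wu (ICML 2025) proved that a family of functions with total sensitivity $T$ and vanilla coresets of size $Q$ has an efficiently computable coreset of size $O(\frac{Tm}{\varepsilon}\log\frac{Tm}{\varepsilon})+Q$ for the loss with $m$ outliers. We give a short, self-contained proof of this theorem. Each function accumulates sensitivity over several rounds, and the functions that accumulate enough are kept exactly. A deterministic version of this rule gives size $15Tm/\varepsilon+Q$ by the pigeonhole principle alone. A randomized version gives size $O(Tm/\varepsilon)+Q$ within the running time of the original algorithm.

## 1. Introduction

A few corrupted observations can dominate a loss of the form $\sum_i f_i(x)$. A standard remedy in regression, PCA and clustering is to discard the $m$ largest terms at each $x$. The trimmed loss is harder to compress than the plain (*vanilla*) loss, because the discarded terms change with $x$.

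In et al. (2025, Theorem 4.1) gave a general reduction from the trimmed case to the vanilla case. Suppose that $n$ functions have total sensitivity $T$, that vanilla coresets of size $Q$ can be found in time $t_0(n,\varepsilon)$, and that the sensitivities of $s$ functions can be found in time $t_1(s)$. With probability $0.99$, their algorithm returns a robust coreset of size $O(\frac{Tm}{\varepsilon}\log\frac{Tm}{\varepsilon})+Q$. Its running time is of order

$$t_0(n,\varepsilon)+t_1\Big(\frac nm+O\Big(\sqrt{\frac nm\log\frac{mT}{\varepsilon}}\Big)\Big)\cdot m\log\frac{mT}{\varepsilon}.$$

Their proof centers on the *contributing* functions, those which at some $x$ reach an $\varepsilon/m$ fraction of the trimmed loss. It counts these functions by a random experiment and then collects all of them.

**Question 1.1.** *Is there a direct reason why bounded total sensitivity yields small robust coresets?*

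There is one: a round of sensitivity computations distributes at most $T$ units, and $m$ outliers can be removed in at most $m$ different rounds. This proves the size bound without probability and without contributing functions. We use randomness only to reach the running time above, which takes one short lemma.

### 1.1. Problem Definition

Throughout, $A$ is a set of $n$ functions $\mathbb{R}^d\to\mathbb{R}_{\ge0}$ and $m\ge1$ is an integer. We identify a function $f$ of weight $w\ge0$ with the function $wf$. A *weighted subset* of $A$ is thus a finite multiset of nonnegative multiples of members of $A$. Copies count as distinct members. For such a multiset $X$, let

$$\mathcal L(X;x)=\sum_{g\in X}g(x),\qquad \mathcal L^{(t)}(X;x)=\min_{O\subseteq X,\ |O|\le t}\mathcal L(X\setminus O;x).$$

**Coresets** A weighted subset $P$ of $A$ is an *$(\varepsilon,m)$-coreset* if

$$(1-\varepsilon)\mathcal L^{(t)}(A;x)\le\mathcal L^{(t)}(P;x)\le(1+\varepsilon)\mathcal L^{(t)}(A;x)$$

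for all $x\in\mathbb R^d$ and all $t\in\{0,\dots,m\}$. It is a *vanilla $\varepsilon$-coreset* if this holds for $t=0$.

### 1.2. Related Works

The sensitivity framework is due to Langberg & Schulman (2010) and Feldman & Langberg (2011). Robust coresets for clustering have their own literature, which uses the geometry of that problem (Huang et al., 2023; Jiang & Lou, 2025; Huang et al., 2026).

The closest works are In et al. (2025) and Section 7.3 of Woodruff et al. (2026). From the first we take the two-stage design and the splitting of the vanilla coreset. Our randomized routine also keeps its idea of separating a contributing function from the outliers at random. The second revisits the theorem and, as we recall it, removes the logarithm from the size by a first-moment count of the contributing functions. We claim neither the bound $O(Tm/\varepsilon)+Q$ nor this way of counting, which is in the spirit of Clarkson & Shor (1989), as new.

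Peeling $O(m)$ layers so that some layer avoids the outliers is an idea of Agarwal et al. (2008) for geometric kernels. Prabhu et al. (2026) repair a corrupted coreset by repeatedly deleting a point of maximum sensitivity. They too conclude from one round in which the bad points have small total sensitivity. We have not seen sensitivities accumulated across rounds for this purpose. Repeated hashing into buckets, which our randomized routine uses, is familiar from heavy-hitter sketches (Charikar et al., 2002).

## 2. Preliminaries

**Notation** When $x$ is fixed, we write $\mathcal L(X)$ and $\mathcal L^{(t)}(X)$.

**Sensitivities** The sensitivity of $g\in X$ is $\sigma_X(g)=\sup_x g(x)/\mathcal L(X;x)$, where $0/0=0$. The set $A$ has *total sensitivity* $T\ge1$ if the sensitivities in each weighted subset sum to at most $T$. We use only that

$$g(x)\le\sigma_X(g)\,\mathcal L(X;x)\quad\text{for all }g\in X\text{ and all }x,\qquad\sum_{g\in X}\sigma_X(g)\le T.\tag{1}$$

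Upper bounds on the sensitivities with sum $O(T)$ therefore serve equally well.

**Oracles** The routine $\mathrm{Vanilla}(U,\delta)$ returns a vanilla $\delta$-coreset of a subset $U\subseteq A$ in time at most $t_0(n,\delta)$, where $t_0(n,\delta)\ge n$. The sensitivities of at most $s$ functions are computed in time at most $t_1(s)$, where $t_1(s)\ge s$. If an oracle can fail, its failure probability is added to ours.

Three points are implicit in the proof of In et al., and we treat them in the same way.

- The bound $T$ is applied to the vanilla coreset, which is weighted. This is our only use of (1) with weights.
- The size $Q$ refers to accuracy a constant fraction of $\varepsilon$. Their proof rescales $\varepsilon$, and we use $\varepsilon/3$.
- The sensitivities of the vanilla coreset are computed once. Their Algorithm 2 makes this call, although their time bound does not list it. We list it as $t_1(Q)$.

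## 3. Our Results and Technical Overview

**Theorem 3.1** (Informal statement of Theorem 4.1)**.** *If $A$ has total sensitivity $T$ and vanilla coresets of size $Q$, then a deterministic reduction constructs an $(\varepsilon,m)$-coreset of size $O(Tm/\varepsilon)+Q$. A randomized reduction does so with probability at least $0.99$, within the running time of the algorithm of In et al.*

The proof cites no earlier result. Lemmas 4.3 and 4.4 give the deterministic statement. Lemmas 4.3 and 4.5 give the randomized one, and so these two alone yield all the guarantees of the original theorem. Our first stage differs from that of In et al.; Appendix A covers their algorithm as well.

### 3.1. Technical Overview

We keep a set $S\subseteq A$ exactly and replace $A\setminus S$ by a vanilla coreset cut into small pieces. We ask only that the outliers missed by $S$ be cheap *in total*. Then, in both the input and the coreset, it is nearly optimal to delete members of $S$ alone. Both trimmed losses are thus close to the single quantity $\mathcal L^{(t)}(S)+\mathcal L(A\setminus S)$, and there is no need to match the outliers of one set with those of the other.

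The obstacle to finding $S$ is that a large outlier can hide a smaller one by making its sensitivity tiny. Removing all functions of sensitivity $\Omega(\varepsilon/m)$, $m+1$ times over, solves this problem but may keep $\Theta(Tm^2/\varepsilon)$ functions. Instead, we remove a function when its *accumulated* sensitivity reaches $\Theta(\varepsilon)$. Then $2m$ rounds keep only $O(Tm/\varepsilon)$ functions. For any $m$ outliers, at least $m$ rounds remove none of them, and in those rounds they accumulate $O(m\varepsilon)$ altogether. So in some round the remaining outliers have total sensitivity $O(\varepsilon)$, which is what we asked for.

For speed, we replace these rounds by logarithmically many random partitions into $O(m)$ blocks. Capping the function values lets one application of Markov's inequality handle outliers and inliers together. The size of $S$ is bounded in advance, and this bound also supplies the union bound. The original proof's conditioning, recursive count, concentration of the sample size and geometric sampling routine are not needed.

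## 4. Coreset Construction

**Theorem 4.1.** *Let $\varepsilon\in(0,\frac12)$. Suppose that $A$ has total sensitivity $T$ and that $\mathrm{Vanilla}(\cdot,\varepsilon/3)$ returns at most $Q$ functions. Then Algorithm 3 returns a weighted subset $P$ of size $O(Tm/\varepsilon)+Q$, with the following guarantees.*

*(a) With $\mathrm{Peel}$, the set $P$ is always an $(\varepsilon,m)$-coreset and $|P|\le15Tm/\varepsilon+Q$. The running time is $O(t_0(n,\varepsilon/3)+m\,t_1(n))+t_1(Q)$.*

*(b) With $\mathrm{Scatter}$, the set $P$ is an $(\varepsilon,m)$-coreset with probability at least $0.99$. The running time is*

$$O\Big(t_0(n,\varepsilon/3)+t_1\Big(\frac nm\Big)\cdot m\log\frac{mT}{\varepsilon}\Big)+t_1(Q).$$

---

**Algorithm 1** $\mathrm{Peel}(A,\delta,m)$

1. Set $S\leftarrow\emptyset$ and $U\leftarrow A$, and give every function the score $0$.
2. Repeat $2m$ times:
   - add $\sigma_U(f)$ to the score of each $f\in U$;
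   - move every function of score at least $\delta/2$ from $U$ to $S$.
3. **Return** $S$.

---

**Algorithm 2** $\mathrm{Scatter}(A,\delta,m)$

1. Set $k\leftarrow32m$, $K\leftarrow4kT/\delta$ and $R\leftarrow\lceil\log_2(200K)\rceil$, and give every function the score $0$.
2. Repeat $R$ times, independently:
   - shuffle $A$ uniformly and deal it into $k$ blocks of size at most $\lceil n/k\rceil$;
   - add $\sigma_B(f)$ to the score of each $f$, where $B$ is the block of $f$.
3. **Return** the set $S$ of functions of score at least $R\delta/4$.

---

**Algorithm 3** $\mathrm{Coreset}(A,\varepsilon,m)$

1. If $n\le Tm/\varepsilon$, **return** $A$. Otherwise set $\delta\leftarrow\varepsilon/3$.
2. $S\leftarrow\mathrm{Peel}(A,\delta,m)$ or $S\leftarrow\mathrm{Scatter}(A,\delta,m)$.
3. $V\leftarrow\mathrm{Vanilla}(A\setminus S,\delta)$.
4. Form $W$ by replacing each $g\in V$ with $n_g=1+\lfloor m\sigma_V(g)/\delta\rfloor$ copies of $g/n_g$.
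5. **Return** $P=S\cup W$.

---

### 4.1. Analysis of Algorithm 3

Let $\delta\in(0,1)$. We need one property of $S$.

**Definition 4.2.** *A set $S\subseteq A$ is $\delta$-absorbing if $\mathcal L(O\setminus S;x)\le\delta\,\mathcal L(A\setminus O;x)$ for every $x$ and every $O\subseteq A$ with $|O|\le m$.*

**Lemma 4.3.** *Let $S$ be $\delta$-absorbing. Let $W$ be a vanilla $\delta$-coreset of $A\setminus S$ such that $g(x)\le\frac\delta m\mathcal L(W;x)$ for all $g\in W$ and all $x$. Then $P=S\cup W$ is a $(3\delta,m)$-coreset of $A$.*

*Proof.* Fix $x$ and $t\le m$, and put $M=\mathcal L^{(t)}(S)+\mathcal L(A\setminus S)$. Deleting members of $S$ alone is permitted in both $A$ and $P$, so

$$\mathcal L^{(t)}(A)\le M,\qquad\mathcal L^{(t)}(P)\le\mathcal L^{(t)}(S)+\mathcal L(W)\le(1+\delta)M.$$

If $O$ attains the minimum in $\mathcal L^{(t)}(A)$, then

$$M\le\mathcal L(S\setminus O)+\mathcal L(A\setminus S)=\mathcal L(A\setminus O)+\mathcal L(O\setminus S)\le(1+\delta)\mathcal L^{(t)}(A).$$

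Any $t$ or fewer members of $W$ sum to at most $\delta\mathcal L(W)$, so

$$\mathcal L^{(t)}(P)\ge\mathcal L^{(t)}(S)+(1-\delta)\mathcal L(W)\ge(1-\delta)^2M.$$

Hence $(1-\delta)^2\mathcal L^{(t)}(A)\le\mathcal L^{(t)}(P)\le(1+\delta)^2\mathcal L^{(t)}(A)$, and both factors are within $3\delta$ of $1$. $\square$

Each of the next two lemmas supplies an absorbing set, and neither depends on the other.

**Lemma 4.4.** *$\mathrm{Peel}(A,\delta,m)$ returns a $\delta$-absorbing set of size at most $4mT/\delta$.*

*Proof.* The scores sum to at most $2mT$, and each member of $S$ has score at least $\delta/2$. This gives the size.

Fix $x$ and $O$ with $|O|\le m$. Call a round *quiet* if it moves no member of $O$. At least $m$ rounds are quiet. A member of $O$ still has score below $\delta/2$ after any quiet round in which it takes part, so it gains less than $\delta/2$ over all quiet rounds. Thus $O$ gains at most $m\delta/2$ over the quiet rounds, and at most $\delta/2$ in one of them.

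Let $U$ be the remaining set at the start of that round. By (1), $\mathcal L(O\cap U)\le\frac\delta2\mathcal L(U)$. In particular $\mathcal L(U)\le2\mathcal L(U\setminus O)$. The final set $S$ satisfies $O\setminus S\subseteq O\cap U$, so

$$\mathcal L(O\setminus S)\le\mathcal L(O\cap U)\le\delta\,\mathcal L(U\setminus O)\le\delta\,\mathcal L(A\setminus O).\qquad\square$$

**Lemma 4.5.** *$\mathrm{Scatter}(A,\delta,m)$ always returns at most $K=128mT/\delta$ functions. They form a $\delta$-absorbing set with probability at least $0.99$.*

*Proof.* The scores sum to at most $RkT$, so $|S|\le4kT/\delta=K$.

Call $f$ *contributing* if $f(x)>\frac\delta m\mathcal L^{(m)}(A;x)$ for some $x$. It suffices that $S$ contain every such $f$, since then $\mathcal L(O\setminus S)\le\delta\mathcal L^{(m)}(A)\le\delta\mathcal L(A\setminus O)$ at every point whenever $|O|\le m$.

Fix a contributing $f$ with its point $x$, and let $\tau=f(x)/\delta>0$. Then

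$$\sum_{g\in A}\min\{g(x),\tau\}\le m\tau+\mathcal L^{(m)}(A)\le2m\tau.$$

In one round, each $g\ne f$ lands in the block $B$ of $f$ with probability at most $\frac{\lceil n/k\rceil-1}{n-1}\le\frac1k$. Call the round *bad* if $\mathcal L(B\setminus\{f\})\ge\tau$. By Markov's inequality,

$$\Pr[\text{bad}]=\Pr\Big[\sum_{g\in B\setminus\{f\}}\min\{g(x),\tau\}\ge\tau\Big]\le\frac{2m}{k}=\frac1{16}.$$

In a round that is not bad, $f$ gains $\sigma_B(f)\ge\frac{f(x)}{f(x)+\tau}\ge\frac\delta2$. So $f\notin S$ requires more than $R/2$ bad rounds. Summing over the possible sets of bad rounds gives $\Pr[f\notin S]\le2^R\cdot16^{-R/2}=2^{-R}$.

In particular, if there are $N$ contributing functions, then $N/2\le\mathbb E|S|\le K$. The probability that $S$ misses one of them is therefore at most $2K\cdot2^{-R}\le0.01$. $\square$

*Proof of Theorem 4.1.* We may assume that $n>Tm/\varepsilon$. Splitting preserves the sum, so $W$ is a vanilla $\delta$-coreset of $A\setminus S$. By (1) and the choice of $n_g$,

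$$\frac{g(x)}{n_g}\le\frac{\sigma_V(g)}{n_g}\mathcal L(V;x)\le\frac\delta m\mathcal L(W;x),\qquad|W|=\sum_{g\in V}n_g\le Q+\frac{mT}{\delta}.\tag{2}$$

Correctness and size now follow from Lemma 4.3, together with Lemma 4.4 for (a) and Lemma 4.5 for (b).

For the running time, Peel makes $2m$ oracle calls on at most $n$ functions each. Scatter makes $kR=O(m\log\frac{mT}{\varepsilon})$ calls, each on at most $\lceil n/(32m)\rceil\le n/m$ functions, where we used $n\ge m$. Shuffling and scoring take $O(n)$ time per round, which is within the bound for that round's calls. Steps 3–5 make one call to Vanilla and one sensitivity call on $V$. They also write $O(Tm/\varepsilon)+|V|=O(t_0(n,\varepsilon/3))$ items. $\square$

## 5. Applications

**Robust Subspace Embedding** Let $f_i(x)=\langle a_i,x\rangle^2$ with $a_i\in\mathbb R^d$. The sensitivities in any weighted subset are leverage scores, so $T=d$. Batson et al. (2012) compute a vanilla $\delta$-coreset of size $O(d/\delta^2)$ for any such family in deterministic polynomial time. Theorem 4.1(a) therefore gives an $(\varepsilon,m)$-coreset of size $O(md/\varepsilon+d/\varepsilon^2)$ in deterministic polynomial time. The term $md/\varepsilon$ is necessary (In et al., 2025, Theorem D.1).

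**Robust Regression** Applying this to the vectors $(a_i,b_i)\in\mathbb R^{d+1}$, with queries $(x,-1)$, gives a deterministic coreset of the same size for least trimmed squares.

## References

Agarwal, P. K., Har-Peled, S., and Yu, H. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39, 2008.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.

Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

Feldman, D. and Langberg, M. A unified framework for approximating and clustering data. *STOC*, 2011.

Huang, L., Jiang, S. H.-C., Lou, J., and Wu, X. Near-optimal coresets for robust clustering. *ICLR*, 2023.

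Huang, P., Li, Y., and Wu, X. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.

In, C. W., Li, Y., Woodruff, D. P., and Wu, X. Robust sparsification via sensitivity. *ICML*, PMLR 267:26446–26463, 2025.

Jiang, S. H.-C. and Lou, J. Coresets for robust clustering via black-box reductions to vanilla case. *ICALP*, 2025.

Langberg, M. and Schulman, L. J. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

Prabhu, M., Schwiegelshohn, C., and Shyam, S. Fault tolerant coresets. arXiv:2611.17574, 2026.

Woodruff, D. P., Cohen-Addad, V., et al. Accelerating scientific research with Gemini: Case studies and common techniques. arXiv:2602.03837, 2026. Section 7.3, by Y. Li, D. P. Woodruff and X. Wu.

## A. The Original Algorithm

Lemma 4.3 also applies to Algorithm 3 of In et al. (2025). Nothing above depends on this appendix, and the sampling estimate in it is essentially theirs.

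Their first stage draws $B\subseteq A$ by including each function independently with probability $1/m$, and forms $D=\{f\in B:\sigma_B(f)\ge\varepsilon/4\}$. The set $S$ is the union of $R=\Theta(m\log\frac{mT}{\varepsilon})$ independent copies of $D$.

**Proposition A.1.** *For $R=\lceil6m\ln(2400mT/\varepsilon)\rceil$, this set $S$ has size at most $4TR/\varepsilon$ and is $\varepsilon$-absorbing with probability at least $0.99$.*

*Proof.* The size bound follows from $|D|\le4T/\varepsilon$. It suffices that $S$ contain every $f$ for which there are $x$ and $O\ni f$ with $|O|\le m$ and $f(x)>\frac\varepsilon m\mathcal L(A\setminus O;x)$.

Fix such $f$, $x$ and $O$. The event $B\cap O=\{f\}$ has probability $\frac1m(1-\frac1m)^{|O|-1}\ge\frac1{em}$. Independently, $\mathcal L(B\setminus O)\le2f(x)/\varepsilon$ with probability at least $\frac12$, by Markov's inequality. When both events occur, $\sigma_B(f)\ge\frac{\varepsilon}{2+\varepsilon}\ge\frac\varepsilon4$. Hence $\Pr[f\in D]\ge\frac1{6m}$.

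Since $\mathbb E|D|\le4T/\varepsilon$, there are at most $24mT/\varepsilon$ such functions. The probability that $S$ misses one is at most $\frac{24mT}{\varepsilon}e^{-R/(6m)}\le0.01$. $\square$

Their second stage splits each member $g$ of a vanilla $\varepsilon$-coreset $V$ into $\lceil m\sigma_V(g)/\varepsilon\rceil$ copies, dropping identically zero functions, so (2) holds with $\delta=\varepsilon$. By Lemma 4.3, the output is a $(3\varepsilon,m)$-coreset of size $O(\frac{Tm}{\varepsilon}\log\frac{Tm}{\varepsilon})+Q$, and rescaling $\varepsilon$ gives their statement.

For the running time, we may assume $n\ge m\ln R$, since otherwise $A$ itself meets the size bound. By a Chernoff bound and a union bound, with probability $0.99$ all $R$ samples have size at most $\frac nm+O(\sqrt{\frac nm\ln R})$. As $\ln R=O(\log\frac{mT}{\varepsilon})$, the $R$ oracle calls take the time quoted in Section 1.
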